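# Exact Asymptotic Regret of Opportunistic Routing under Unknown Broadcast Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study opportunistic routing when the local broadcast model is unknown. Packets are routed one at a time, receptions are independent across transmissions, and the links leaving a node may be independent or arbitrarily correlated. We give a learning algorithm that is asymptotically optimal on every fixed network and needs no knowledge of gaps or of the horizon. Its regret over $T$ packets is bounded if giving perfect links to all nodes unused by optimal routing would not lower the optimal cost. Otherwise its regret is $(C+o(1))\log T$, where $C>0$ is the value of a semi-infinite linear program, and no policy with subpolynomial regret on all models has a smaller constant. If the nodes share the packet count and have reliable control links, the same regret is attained in a distributed manner with an expected number of control messages that grows arbitrarily slowly. A bounded number does not suffice in general.**

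***Index Terms*—Opportunistic routing, regret, asymptotic optimality, bounded regret, distributed algorithms.**

## I. Introduction

A wireless transmission is heard by a random set of nodes. Opportunistic routing waits to see this set before it names the next relay. When the law of the set is known, Lott and Teneketzis [2] showed that it is optimal to rank the nodes by an index and hand the packet to the best receiver.

When the law is unknown, the cost of learning it is measured by regret. Tehrani, Zhao and Javidi [1] proposed the algorithm ORL and its distributed version DORL, which learn from data packets alone rather than from probes as in [3]. Their main theorem states a regret of $O(NG\log T)$ for $N$ nodes and $T$ packets. Here $G=N\alpha^24^B/(2\Delta^2)$ for correlated links, and $4^B$ is replaced by $B^2$ for independent links. The number $B$ bounds the degree, $\alpha$ depends on the costs, and $\Delta$ is a lower bound on index gaps that must be given to the algorithm. Later work obtained $O(N^34^B\log T)$ by Thompson sampling ([4], as reported in [5]) and $O(N^22^B\log^2T)$ by scheduled probing [5].

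Such bounds do not tell us the smallest regret achievable on a given network, or whether that regret has to grow at all.

In this paper we answer both questions for both link models of [1], with packets routed one at a time. Ties between routes, links of probability zero and unreachable nodes are all allowed. Theorem 1 gives an algorithm whose regret is either bounded or $(C(P)+o(1))\log T$, together with a matching lower bound for all uniformly good policies. A comparison of two known-model routing costs decides which case holds. Theorem 2 shows that, with reliable control links and a shared packet count, any unbounded allowance of control messages suffices for the same regret, while a bounded one does not.

These results are asymptotic in $T$ for a fixed network. The lower-order terms depend on the network and can be very large. We do not claim that the planning step runs in polynomial time.

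The closest work lies outside opportunistic routing. Our lower bound follows the method of Lai and Robbins [7] and Graves and Lai [8], which was applied to fixed-path routing in [6]. Matching algorithms are known for uniformly recurrent controlled chains [8], for finite decision problems with bounded rewards and a unique optimal decision [9], and for communicating average-reward decision processes [10]. These algorithms are centralized, and their guarantees read $o(\log T)$ when the constant vanishes. We borrow the pattern of estimating and then testing from [8], [9], and the practice of playing all nearly optimal policies from [10]. Bounded regret in structured bandits is studied in [11], and is combined with constant-factor optimality for finite model classes in [12]. Lemma 2 adapts the known fact that routing with feedback achieves the cut-set capacity of a wireless erasure network [13]. Finally, finite communication suffices for optimal regret in cooperative bandits where one leader can sample every arm [14]. Theorem 2 shows that routing is different.

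## II. Problem Statement

The nodes are $\Omega=\{1,\dots,N\}$, with source $1$ and destination $N$. Every node other than $N$ is called a relay. Relay $i$ has a known cost $c_i>0$ per transmission and a known set $\mathcal N(i)\ni i$ of possible receivers. An unknown topology is modeled by $\mathcal N(i)=\Omega$.

Each transmission by $i$ is heard by a set $S$ with $i\in S\subseteq\mathcal N(i)$. This set is drawn from an unknown law $P_i$, independently of the past, and $i$ observes it. If $N\in S$, the packet is delivered and earns a known reward $R>0$. Otherwise it is dropped or given to one member of $S$, possibly $i$ itself. The source may also drop a packet at once. Whereas [1] allows arbitrary generation times, we release a packet only after the previous one has terminated. Waiting is free.

The model $P=(P_i)$ belongs to a known class $\mathcal M$. This is either the class of *all* such models or the class with *independent links*, whose success probabilities range over $[0,1]$. We write $\|\cdot\|$ for total variation distance between laws and $\mathrm{KL}$ for relative entropy.

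The *loss* of a packet is its transmission cost, plus $R$ if it is dropped. Let $v_P(i)\in[0,R]$ be the least expected loss from node $i$ when $P$ is known, and let $D(P)=v_P(1)$. The index of [1] is $V^*=v_P-R$, and its regret is

$$U_T(P)=\mathbb E[\text{total loss of the first }T\text{ packets}]-TD(P).$$

Let $\gamma_t\ge0$ be the expected loss of packet $t$ given the history before it, minus $D(P)$. Then $U_T=\mathbb E\sum_{t\le T}\gamma_t$. A policy is *uniformly good* if $U_T(P)=o(T^a)$ for all $a>0$ and $P\in\mathcal M$.

**Problem.** Find a uniformly good policy that minimizes $\limsup U_T(P)/\log T$ for all $P$ at once, and whose regret is bounded wherever that of some uniformly good policy is.

Constants in $O(\cdot)$ may depend on the network, on $P$ and on the schedule introduced below. They never depend on $T$ or on the epoch $k$.

## III. Centralized Opportunistic Routing

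### A. Optimal Routing under a Known Model

A *list* is a sequence of distinct nodes that starts with $N$ and ends with $1$. It routes a packet by always choosing the first listed receiver. The *empty list* drops the packet at once. Let $d_P(\pi)\le\infty$ be the expected loss of a list $\pi$, and let $g_P(\pi)=d_P(\pi)-D(P)$.

We use the following result of [2], also recalled in [1]. We have $v_P(N)=0$ and

$$v_P(i)=\min\Big\{R,\ c_i+\mathbb E_{S\sim P_i}\min_{j\in S}v_P(j)\Big\}.\tag{1}$$

It is optimal to choose the receiver with least $v_P$, and to drop when that value is $R$. In particular, some list has $g_P(\pi)=0$.

A list is *$P$-regular* if each listed relay holds the packet with positive probability and is heard by an earlier node of the list with positive probability. The empty list is regular. Deleting the unvisited nodes from a list of finite loss leaves a regular list with the same behavior. Regularity depends only on supports and persists when the supports grow.

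For a $P$-regular list, let $q_P(\pi)$ be the vector of expected transmission counts. The packet only moves up the list and stays at each node for a geometric time, so the counts have finite second moments. Both $q_Q(\pi)$ and $d_Q(\pi)$ depend only on the listed relays. They are rational functions of $Q$ whose denominators do not vanish at $P$, and so they are Lipschitz near $P$.

We use four further objects.

- $\Pi^*$ is the family of regular lists with $g_P(\pi)=0$.
- $F$ is the set of relays that appear in $\Pi^*$. They can be sampled without regret.
- $\Omega_0\supseteq F$ is the set of *reachable* relays. It is the smallest set that contains $1$ and includes $S$ whenever $i\in\Omega_0$, $P_i(S)>0$ and $N\notin S$. No other node ever transmits.
- $P^+\in\mathcal M$ is the model that agrees with $P$ on $F$ and in which every other relay $i$ is always heard by all of $\mathcal N(i)$.

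*Lemma 1:* (a) Suppose $u:\Omega\to[0,R]$ satisfies $u(N)=0$ and $u(i)\le c_i+\mathbb E_{Q_i}\min_Su$ at every relay. Then $u\le v_Q$.

(b) If $\|P_i-Q_i\|\le\eta c_i/R^2$ for all $i\in\Omega_0$, then $v_Q\ge v_P-\eta$ on $\Omega_0$. In particular, $D$ is Lipschitz.

*Proof:* (a) Give a dropped packet the value $R$. Under an optimal policy for $Q$, the accumulated cost plus the value $u$ of the holder is a submartingale. Apply optional stopping.

(b) Let $u=v_P$ on $\Omega_0$ and $u=0$ elsewhere. By (1), $u(i)\le(1+\eta/R)c_i+\mathbb E_{Q_i}\min_Su$ at every relay. Part (a) gives $v_Q\ge u/(1+\eta/R)\ge u-\eta$. ■

### B. The Price of Exploration

A node can be sampled only if a packet is brought to it. We first determine which sample counts are possible and what they cost.

Put $P_i[A]=P_i(S\cap A\ne\emptyset)$ and $p_i=P_i[\{N\}]$. A *cut* is a set $A$ with $N\in A$ and $1\notin A$. Define

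$$\mathcal K=\Big\{n\in\mathbb R_+^{\Omega_0}:\ \sum_{i\notin A}n_iP_i[A]\ge p\cdot n\ \text{ for every cut }A\Big\},\qquad \Gamma(n)=\sum_i\big(c_i-D(P)p_i\big)n_i.$$

A *weight vector* $w=(x,z)\ge0$ has a coordinate $x_\pi$ for each nonempty regular list and a coordinate $z_i$ for each $i\in\Omega_0$ with $p_i=0$. The other $z_i$ are zero. It represents $x_\pi$ packets sent along $\pi$ and $z_i$ repeated transmissions by $i$. Set

$$n_P(w)=\sum_\pi x_\pi q_P(\pi)+z,\qquad \phi_P(w)=\sum_\pi x_\pi g_P(\pi)+c\cdot z.$$

*Lemma 2:* (a) For a policy with finite regret, the vector $\bar n$ of expected transmission counts over $T$ packets lies in $\mathcal K$, and

$$U_T=\Gamma(\bar n)+(R-D(P))\,\mathbb E[\text{number of dropped packets}].\tag{2}$$

(b) $\mathcal K$ consists exactly of the vectors $n_P(w)$, and $\Gamma(n_P(w))=\phi_P(w)$.

*Proof:* (a) By Wald's identity, the expected number of deliveries is $p\cdot\bar n$. This gives (2). Every delivery requires a transmission from outside $A$ that is heard in $A$. This gives the cut inequalities.

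(b) By (a), $q_P(\pi)\in\mathcal K$ and $p\cdot q_P(\pi)=1$ for each nonempty regular list. The unit vector of a node with $p_i=0$ also lies in $\mathcal K$. Hence $n_P(w)\in\mathcal K$ and $\Gamma(n_P(w))=\phi_P(w)$.

Conversely, let $n\in\mathcal K$. By linear programming duality,

$$\max\Big\{\sum_\pi x_\pi:\ x\ge0,\ \sum_\pi x_\pi q_P(\pi)\le n\Big\}=\inf\{y\cdot n:\ y>0,\ y\cdot q_P(\pi)\ge1\ \forall\pi\}.$$

Fix a feasible $y$, extended positively outside $\Omega_0$. Let $v$ be the optimal loss for costs $y$ and reward $1$. Then $v(1)=1$, so $A_\theta=\{j:v(j)\le\theta\}$ is a cut for $0\le\theta<1$. By (1),

$$y_i\ge v(i)-\mathbb E_{P_i}\min_Sv=\int_0^1\mathbf 1\{i\notin A_\theta\}P_i[A_\theta]\,d\theta.$$

Multiplying by $n_i$ and summing gives $y\cdot n\ge p\cdot n$. So some feasible $x$ has $\sum x_\pi\ge p\cdot n$. The remainder $z=n-\sum x_\pi q_P(\pi)\ge0$ satisfies $p\cdot z\le0$, and therefore vanishes wherever $p_i>0$. ■

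Call $w$ *reduced* if $x_\pi=0$ for $\pi\in\Pi^*$. Setting these coordinates to zero changes neither $\phi_P(w)$ nor the counts outside $F$. The remaining coefficients of $\phi_P$ are positive, so

$$\|w\|_1=O(\phi_P(w))\quad\text{for reduced }w.\tag{3}$$

The models that optimal routing cannot tell from $P$, but that offer a better route, form the set

$$\Lambda=\{Q\in\mathcal M:\ Q_i=P_i\text{ on }F,\ \ \mathrm{KL}(P_i,Q_i)<\infty\text{ on }\Omega_0,\ \ D(Q)<D(P)\}.$$

The least cost of ruling them out is

$$C(P)=\inf\Big\{\Gamma(n):\ n\in\mathcal K,\ \sum_{i\in\Omega_0\setminus F}n_i\,\mathrm{KL}(P_i,Q_i)\ge1\ \ \forall Q\in\Lambda\Big\}.\tag{4}$$

*Lemma 3:* Every $Q$ that agrees with $P$ on $F$ has $D(Q)\ge D(P^+)$. The infimum (4) is finite and attained. It is zero if and only if $D(P^+)=D(P)$.

*Proof:* The first claim is Lemma 1(a) with $u=v_{P^+}$. Thus $D(P^+)=D(P)$ gives $\Lambda=\emptyset$ and $C(P)=0$.

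Suppose $D(P^+)<D(P)$. Give the relays outside $F$ independent links with success probability just below $1$. By continuity of $D$, this model lies in $\Lambda$.

We claim that $\inf_{Q\in\Lambda}\sum_{i\in\Omega_0}\mathrm{KL}(P_i,Q_i)>0$. Otherwise some sequence $Q^m\in\Lambda$ converges to $P$ on $\Omega_0$. Along a subsequence, one nonempty list $\pi$ has $d_{Q^m}(\pi)<D(P)$. Fatou's lemma, applied to the sum over finite transmission histories, gives $d_P(\pi)\le D(P)$. So under $P$ the list visits only relays of $F$. Since $Q^m=P$ on $F$, we get $d_{Q^m}(\pi)=D(P)$, a contradiction.

Routing one packet by uniformly random decisions gives a vector of $\mathcal K$ that is positive on $\Omega_0$. By the claim, a large multiple of it is feasible. The constraints are closed, so by Lemma 2(b) and (3) the minimum is attained at a reduced $w^*$. As $\Lambda\ne\emptyset$, we have $w^*\ne0$, and (3) gives $C(P)>0$. ■

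### C. Centralized Routing with Learning

Our algorithm, ORT (Opportunistic Routing with Testing), runs in epochs $k=1,2,\dots$. Its only parameter is a nonincreasing *schedule* $\delta_k\to0$ with $k^{-1/10}\le\delta_k\le1$. Put $\epsilon_k=\delta_k^3$. We omit the subscript within epoch $k$. The algorithm has three ingredients.

A *directed packet* travels along a given path to a target $i$. Each node on the path retransmits until its successor hears the packet. The target retransmits until it has collected its current quota of samples, and then drops the packet. Delivery ends this process whenever it occurs.

A *survey* starts with the source as the only discovered node and treats the discovered nodes in turn. It sends directed packets to the current node $i$ until $i$ has made $\lceil\delta^2k\rceil$ new transmissions, and records their empirical law $\hat P_i$. Every new member of an observed set that avoids $N$ becomes discovered and is attached to $i$ in a tree. Directed packets always follow the tree of the latest survey. The surveyed nodes are exactly the reachable relays of $\hat P$. Hence regular lists, weight vectors, $g_{\hat P}$, $n_{\hat P}$ and $\phi_{\hat P}$ are well defined.

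A *plan* consists of a family $\Pi$ of lists, a set $W$ of watched nodes, reference laws $\hat P_i$ for $i\in W$, and a weight vector $w$. The set $W$ contains the set $\hat F$ of relays appearing in $\Pi$. The models that the plan must rule out are

$$\mathcal A=\Big\{Q\in\mathcal M:\ \|Q_i-\hat P_i\|\le5\epsilon\ \ \forall i\in\hat F,\quad\max_{\pi\in\Pi}g_Q(\pi)>\delta\Big\}.$$

Let $I_i(Q)=\min\{\mathrm{KL}(\mu,Q_i):\|\mu-\hat P_i\|\le4\epsilon\}$, where $\mu$ ranges over all laws of reception sets. ORT also keeps a *credit* $L$, initially $0$, which measures the evidence for $\Pi$. One epoch is shown in Fig. 1.

---

**Step 1 (Planning).** If $k>1$, $\delta_k=\delta_{k-1}$ and no flag was raised in epoch $k-1$, carry the plan over. Otherwise make a new plan as follows.

- **(a)** If $k>1$ and all nodes of $\hat F$ met their last quotas, make their last test estimates the references. If then $\mathcal A=\emptyset$, keep $\Pi$ and go to (c).
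- **(b)** Run a survey. Let $\Pi$ consist of the $\hat P$-regular lists with $g_{\hat P}(\pi)\le\delta$. If $\Pi$ has changed, set $L=0$.
- **(c)** If $\mathcal A=\emptyset$, the plan is *quiet*, with $W=\hat F$ and $w=0$. Otherwise it is *active*. Then $W$ is the surveyed set, and $w$ minimizes $\phi_{\hat P}$ over weight vectors with coordinates in $[0,1/\delta]$ such that
$$\sum_{i\in W\setminus\hat F}\big(n_{\hat P,i}(w)+\delta^2\big)I_i(Q)\ge1\quad\text{for all }Q\in\mathcal A.\tag{5}$$
If no such vector exists, set $w=0$ and call the active plan *void*.

**Step 2 (Test).** Set the quotas $m_i=k^2$ on $\hat F$ and $m_i=\lceil k(n_{\hat P,i}(w)+\delta^2)\rceil$ on $W\setminus\hat F$.

- Send $k^3$ packets along each list of $\Pi$, then $\lceil kx_\pi\rceil$ packets along each list $\pi$, then $\lceil\delta k\rceil$ directed packets to each node of $W\setminus\hat F$.
- The *test estimate* $\tilde P_i$ is the empirical law of the first $m_i$ transmissions of $i$ in this step.
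- Node $i\in W$ raises a *flag* if it misses its quota or $\|\tilde P_i-\hat P_i\|>2\epsilon$.
- The test *passes* if the plan is not void, all quotas are met, and $\|\tilde P_i-\hat P_i\|\le4\epsilon$ on $W$. If it passes, add $k$ to $L$. Otherwise set $L=0$.

**Step 3 (Exploitation).** Send $\lfloor e^L/k^3\rfloor$ packets along a list of $\Pi$.

*Fig. 1. Epoch $k$ of ORT.*

---

Write $k_T=\sqrt{2\log T}+4$.

*Theorem 1:* Fix either class $\mathcal M$ and any schedule. The following hold for every $P\in\mathcal M$.

(1) *Bounded regret.* If $D(P^+)=D(P)$, then ORT has $\sup_TU_T(P)<\infty$.

(2) *Logarithmic regret.* If $D(P^+)<D(P)$, then $0<C(P)<\infty$ and ORT has
$$U_T(P)\le C(P)\log T+O\Big(\sum_{k\le k_T}k\delta_k\Big)=(C(P)+o(1))\log T.$$
For $\delta_k=k^{-1/10}$ the remainder is $O((\log T)^{19/20})$.

(3) *Optimality.* Every uniformly good policy has $\liminf_TU_T(P)/\log T\ge C(P)$.

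Case (1) is not exceptional. Suppose that the links are independent with probabilities in $(0,1)$, that $D(P)<R$, and that every relay can be reached from the source along a path of strictly decreasing index. These are open conditions. The list of all nodes sorted by index is then regular and optimal, so $P^+=P$. The regret is bounded however small the index gaps are.

### D. Proof of Theorem 1

The support of an empirical law lies in the true support. So every list used by ORT is $P$-regular, and every tree link can be crossed with positive probability. There are finitely many lists and paths. Hence a packet reaches each listed node, or its target, with probability at least some fixed $\rho>0$.

A plan is *accurate* if $\|\hat P_i-P_i\|\le3\epsilon$ on $W$. It is *wrong* if $g_P(\pi)>0$ for some $\pi\in\Pi$. A family of $P$-regular lists is *safe* if all its members are optimal in every $Q\in\mathcal M$ that agrees with $P$ on the relays of the family. By Lemma 3, $\Pi^*$ is safe exactly when $D(P^+)=D(P)$.

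*Lemma 4:* The following hold for all large $k$.

(a) If the references are within $3\epsilon$ of $P$ on $\hat F$, then $\mathcal A=\emptyset$ if and only if $\Pi$ is safe.

(b) A survey whose estimates are all within $3\epsilon$ of $P$ discovers $\Omega_0$ and yields $\Pi=\Pi^*$.

(c) An accurate active plan is not void, and has $\phi_P(w)\le C(P)+O(\delta)$.

*Proof:* (a) For $Q\in\mathcal A$, let $Q'\in\mathcal M$ equal $P$ on $\hat F$ and $Q$ elsewhere. The two models are within $8\epsilon$ at every node. The Lipschitz properties of $D$ and $d_\cdot(\pi)$ give, for some $\pi\in\Pi$,
$$g_{Q'}(\pi)>\delta-O(\delta^3)>0.\tag{6}$$
So $\Pi$ is not safe. Conversely, fix a witness for each of the finitely many unsafe families. It belongs to $\mathcal A$ once $\delta$ is below its gap.

(b) Once $3\epsilon$ is below every positive $P_i(S)$, the estimated and true supports coincide. So do the reachable sets, the regular lists and the nodes with $p_i=0$. On regular lists, $q_{\hat P}-q_P$ and $g_{\hat P}-g_P$ are $O(\delta^3)$. The threshold $\delta$ therefore selects exactly $\Pi^*$.

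(c) By (b), $\hat F=F$ and $W=\Omega_0$. Let $\|\mu-P_i\|\le7\epsilon$. Then $\mu\ge(1-O(\epsilon))P_i$ pointwise, and the entropies of $\mu$ and $P_i$ differ by $O(\epsilon\log(1/\epsilon))$. Write $\mathrm{KL}(\mu,Q_i)$ as $\sum_S\mu(S)\log(1/Q_i(S))$ minus the entropy of $\mu$. This gives, uniformly in $Q$,
$$I_i(Q)\ge(1-\delta^2)\mathrm{KL}(P_i,Q_i)-\delta^2.\tag{7}$$

Let $w^*$ attain (4) and put $w'=(1+\delta)w^*$. For small $\delta$ its coordinates are at most $1/\delta$, and $n_{\hat P,i}(w')+\delta^2\ge(1+\delta)n_{P,i}(w^*)$. Take $Q\in\mathcal A$. If $\mathrm{KL}(P_i,Q_i)=\infty$ for some $i\in\Omega_0\setminus F$, then (5) holds by (7). Otherwise (6) shows that $Q'\in\Lambda$. By (7), the left side of (5) is then at least $(1+\delta)(1-O(\delta^2))\ge1$.

Thus $w'$ is feasible. On the allowed box, $|\phi_{\hat P}-\phi_P|=O(\epsilon/\delta)$. Hence $\phi_P(w)\le(1+\delta)C(P)+O(\delta^2)$. ■

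We need three tail bounds. For the empirical law $\tilde P_i$ of $m$ independent samples, Hoeffding's inequality and a union bound over events give
$$\Pr(\|\tilde P_i-P_i\|>\eta)=O(e^{-2m\eta^2}).\tag{8}$$
For a closed convex set $\mathcal B$ of laws, Csiszár's inequality [15] states that
$$\Pr(\tilde P_i\in\mathcal B)\le\exp\Big(-m\min_{\mu\in\mathcal B}\mathrm{KL}(\mu,P_i)\Big).\tag{9}$$
For a sum $X$ of independent variables $X_j\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ gives
$$\Pr(X\le\mathbb EX-s)\le\exp\Big(-\frac{s^2}{2\sum_j\mathbb EX_j^2}\Big).\tag{10}$$

*Lemma 5:* The total regret of all exploitation steps is finite.

*Proof:* We first show that for large $k$, given the history before the test, a wrong plan passes with probability at most $e^{-k}$. The next $m_i$ reception sets of each node may be drawn in advance, and all of them are independent.

Suppose $\|P_i-\hat P_i\|>5\epsilon$ for some $i\in\hat F$. Passing then requires $\|\tilde P_i-P_i\|>\epsilon$. By (8) this has probability $O(\exp(-2k^{7/5}))\le e^{-k}$.

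Otherwise $P\in\mathcal A$, since $\delta$ is eventually below every positive gap of a regular list. So the plan is active. If it is void, it cannot pass. If not, (9) and (5) bound the probability of passing by $\exp(-\sum_{i\in W\setminus\hat F}m_iI_i(P))\le e^{-k}$.

Now let $Z_k=e^L\,\mathbf 1\{\text{the plan is wrong}\}$, evaluated after the test of epoch $k$. Let $Z_k'$ be the same quantity just before that test. Since $L$ is reset whenever $\Pi$ changes, $Z_k'\le Z_{k-1}+1$. A pass multiplies $Z_k'$ by $e^k$, and a failure leaves $Z_k\le1$. Hence $\mathbb EZ_k\le\mathbb EZ_{k-1}+2$ for large $k$. As $Z_k\le e^{k^2}$ always, $\mathbb EZ_k=O(k)$. The regret in question is $O(\sum_k\mathbb EZ_k/k^3)<\infty$. ■

Call epoch $k$ *typical* if both of the following hold:

- every survey or test estimate completed in it is within $\epsilon_{k+1}$ of the truth;
- if its plan is accurate, all quotas are met.

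Let $\beta_k$ be the probability that epoch $k$ is not typical.

*Lemma 6:* We have $\beta_k=O(\exp(-k^{1/5}))$. Given the history before it, a survey has regret $O(\delta^2k)$ and a test has regret $O(k^3)$. For large $k$, the test of an accurate plan has regret zero if the plan is quiet, and at most $C(P)k+O(\delta k)$ if it is active.

*Proof:* An epoch forms at most $2N$ estimates. Each uses a predetermined number, at least $\delta_k^2k$, of fresh samples. Since $2\delta_k^2k\,\epsilon_{k+1}^2\ge k^{1/5}$, inequality (8) handles the first condition.

Consider an accurate plan. By a Chernoff bound, the $k^3$ packets fill the quotas on $\hat F$ except with probability $O(e^{-k})$. For $i\in W\setminus\hat F$, let $X$ count the transmissions of $i$ caused by the $\lceil kx_\pi\rceil$ packets on the lists. There are $O(k/\delta)$ such packets, and $q_{\hat P}-q_P=O(\delta^3)$. Hence $\mathbb EX\ge m_i-kz_i-O(\delta^2k)$. Apply (10) with $s=\delta^2k$, and note that $\delta^5k\ge\sqrt k$. For some constant $a>0$, except with probability $e^{-a\sqrt k}$,
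$$(m_i-X)^+\le kz_i+O(\delta^2k).\tag{11}$$
Since $m_i=O(k/\delta)$, the bound (11) also holds in expectation.

Except with probability $e^{-\rho\delta k/8}$, at least $\rho\delta k/2$ directed packets reach $i$. If $p_i=0$, a single one completes the quota. If $p_i>0$, then $z_i=0$, and each arrival supplies at least one missing sample. This covers (11) for large $k$, and proves the bound on $\beta_k$.

A directed packet has expected loss $O(1)$ apart from the transmissions of its target. A survey needs on average at most $\lceil\delta^2k\rceil/\rho$ such packets per node, so its regret is $O(\delta^2k)$.

Positive probabilities in a survey estimate are at least $1/k$, so $q_{\hat P,i}(\pi)\le k$. All quotas are therefore $O(k^2/\delta)$, and any test has regret $O(k^3)$.

For an accurate plan, Lemma 4 shows that the lists of $\Pi$ are optimal. This settles the quiet case. In the active case the other list packets have regret $k\sum x_\pi g_P(\pi)+O(1)$. By (11), the directed packets have expected loss at most $k\,c\cdot z+O(\delta k)$. The total is at most $k\phi_P(w)+O(\delta k)$, and Lemma 4(c) applies. ■

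*Lemma 7:* The following hold for all large $k$.

(a) If epochs $k-1$ and $k$ are typical, the plan of epoch $k$ is accurate and passes its test.

(b) If epoch $k-2$ is typical as well, $\Pi$ does not change in epoch $k$. If moreover $D(P^+)=D(P)$, epoch $k$ has a quiet plan and no survey.

*Proof:* (a) A plan that is carried over raised no flag, so its references are within $2\epsilon+\epsilon$ of $P$. A new plan has references within $\epsilon$. In both cases the plan is accurate. It is therefore not void, and its quotas are met. Finally, $\|\tilde P_i-\hat P_i\|\le\epsilon+3\epsilon$.

(b) By (a), the plan of epoch $k-1$ is accurate and met its quotas. If it is quiet, its family is safe by Lemma 4(a). Step 1 then either carries it over or keeps $\Pi$ in Step 1(a). There is no survey, and the plan stays quiet.

If it is active, its family is $\Pi^*$ and is not safe, so $D(P^+)<D(P)$. Any survey in epoch $k$ returns $\Pi^*$ again by Lemma 4(b). ■

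*Proof of part (1):* The decision to survey is made before the survey, and the plan is fixed before the test. By Lemmas 6 and 7, Steps 1 and 2 of a late epoch $k$ thus have regret $O(k^3)(\beta_{k-2}+\beta_{k-1}+\beta_k)$. This is summable. Lemma 5 covers Step 3. ■

*Proof of part (2):* Let $k$ be large and $j=\lfloor\sqrt k\rfloor$. Suppose epochs $j-2,\dots,k-1$ are typical. By Lemma 7, epochs $j,\dots,k-1$ pass without a reset. The credit after epoch $k-1$ is then at least $\sum_{l=j}^{k-1}l\ge k^2/2-k$. That epoch therefore sends at least $\exp(k^2/2-2k)$ packets, which is at least $T$ if $k>k_T$. So, for large $k>k_T$,
$$\Pr(\text{epoch }k\text{ starts within the first }T\text{ packets})\le\sum_{l\ge\sqrt k-3}\beta_l.\tag{12}$$
The right side decays faster than every power of $k$. By Lemma 6, Steps 1 and 2 of the epochs $k>k_T$ contribute $O(1)$ to $U_T$.

For $k\le k_T$ we may count whole epochs, because $\gamma_t\ge0$. By Lemmas 6 and 7(a), Steps 1 and 2 contribute at most
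$$C(P)k+O(k\delta_k)+O(k^3)(\beta_{k-1}+\beta_k).$$
Sum over $k$, use $\sum_{k\le k_T}k=\log T+O(k_T)$, and add Lemma 5. The term $O(k_T)$ is absorbed because $k\delta_k\ge1$. The bounds $0<C(P)<\infty$ are in Lemma 3. ■

*Proof of part (3):* By Lemma 2 there is a reduced $w_T$ with $\phi_P(w_T)\le U_T(P)$ whose counts outside $F$ equal $\bar n$. By (3), $\|w_T\|_1=O(U_T(P))$.

Fix $Q\in\Lambda$ and put $h=D(P)-D(Q)$. Say that a packet *leaves* $F$ if some node outside $F$ transmits it. Let $X$ count such packets among the first $T$, and let $\mathcal E_T=\{X\le hT/(4R)\}$. Since $\mathbb E_PX\le\sum_{i\notin F}\bar n_i=O(U_T(P))$, we have $\Pr_P(\mathcal E_T)\to1$.

Now work under $Q$. Let $\xi_t$ be the conditional probability that packet $t$ leaves $F$. Modify the routing of this packet by dropping it just before it would leave. The modified rule has the same law under $P$ and $Q$, so its expected loss is at least $D(P)$. That loss is also at most $D(Q)+\gamma_t+R\xi_t$. Thus $\gamma_t+R\xi_t\ge h$.

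On $\mathcal E_T$, therefore, either $\sum\gamma_t\ge hT/2$ or $\sum\xi_t-X\ge hT/(4R)$. The last difference is a martingale with variance at most $T$. The inequalities of Markov and Chebyshev give
$$\Pr\nolimits_Q(\mathcal E_T)=O\big((U_T(Q)+1)/T\big)\le T^{-1+o(1)}.\tag{13}$$

By Wald's identity, the relative entropy between the two laws of the history is $\sum_i\bar n_i\mathrm{KL}(P_i,Q_i)$. Data processing yields
$$\sum_{i\in\Omega_0\setminus F}\bar n_i\mathrm{KL}(P_i,Q_i)\ge\Pr\nolimits_P(\mathcal E_T)\log\frac1{\Pr_Q(\mathcal E_T)}-\log2\ge(1-o(1))\log T.$$

If the lower limit in part (3) is finite, take a subsequence that attains it and along which $w_T/\log T$ converges to some $w$. Then $n_P(w)$ is feasible in (4), so the lower limit is at least $\phi_P(w)\ge C(P)$. ■

### E. Comparison with ORL

For comparison with [1], we bound $C(P)$ in terms of a gap and of $\alpha=R\sum_i1/c_i$. Let $b$ bound the price of one sample: for each $i\in\Omega_0\setminus F$, some $n\in\mathcal K$ has $n_i=1$ and $\Gamma(n)\le b$.

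*Corollary 1:* Let $D(P)<R$ and $\Delta>0$. Suppose that $v_P(j)\ge\min_Sv_P+\Delta$ whenever $i\in F$, $P_i(S)>0$, $N\notin S$ and $j\in S\setminus F$. Then
$$C(P)\le\frac{bR^4}{2\Delta^2}\sum_{i\in\Omega_0\setminus F}\frac1{c_i^2}\le bR^2\,\frac{\alpha^2}{2\Delta^2}.$$

*Proof:* Let $Q=P$ on $F$, and suppose $\|P_i-Q_i\|\le\Delta c_i/R^2$ on $\Omega_0\setminus F$. Lemma 1(b) gives $v_Q\ge v_P-\Delta$ on $\Omega_0$. Put $u=\max(v_P,v_Q)$ on $F$ and $u=v_Q$ elsewhere. Then $u\ge v_Q$ everywhere, and $\min_Su\ge\min_Sv_P$ for every possible reception set of a node of $F$. So $u$ satisfies the hypothesis of Lemma 1(a) for $Q$. Since $1\in F$, this gives $D(Q)\ge D(P)$.

By Pinsker's inequality, every $Q\in\Lambda$ therefore has $\mathrm{KL}(P_i,Q_i)\ge2\Delta^2c_i^2/R^4$ for some $i\in\Omega_0\setminus F$. Add up the vectors that define $b$, with weights $R^4/(2\Delta^2c_i^2)$. The sum is feasible in (4). ■

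The factor $N^24^B$, or $N^2B^2$, in the coefficient $NG$ of [1] is thus replaced by $bR^2$, and ORT does not need to know $\Delta$.

## IV. Distributed Opportunistic Routing

### A. The Distributed Setting

Under a known model, control traffic is needed only to compute the indexes [2]. Afterwards each holder picks the next relay from the acknowledgments of its own transmission. Learning calls for further traffic. DORL exchanges counters after exploration packets, which takes at least order $\log T$ messages.

A *control message* is a finite string sent between two neighbors, in either direction. Control messages are reliable and arrive before the next packet is released. Acknowledgments, relay selections and packet headers are not counted. A node acts on the following information only:

- a random seed, which may be shared with other nodes;
- the index of the current packet;
- the ordered record of the headers it hears, its own reception sets and the control messages it receives.

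### B. Distributed Routing with Learning

Each test in Fig. 1 involves the samples of a single node, so a node whose test agrees with the plan can stay silent. The distributed algorithm DORT makes the same routing decisions as ORT, with the source acting as controller and writing lists and paths into the headers.

When a new plan is made, nodes report their estimates along the survey tree. The source then distributes these reports, together with $k$ and $L$, so that every node can recompute the plan. A flag travels up the tree with one bit that says whether the node's condition for passing failed. A new plan, or a round of flags, takes $O(N^2)$ messages.

Until the next flag or change of $\delta$, the lengths of all steps are determined. Each node therefore knows from the packet index when a test begins and ends, and no other message is needed.

*Theorem 2:* Fix either class $\mathcal M$.

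(1) *Any unbounded amount of feedback suffices.* Let $f\ge1$ be nondecreasing with $f(T)\to\infty$. There is a schedule for which, under every $P\in\mathcal M$, DORT satisfies parts (1) and (2) of Theorem 1 and sends $O(f(T))$ control messages in expectation during the first $T$ packets.

(2) *Finite feedback does not.* There is a four-node network on which no distributed policy has both of the following properties under every $P\in\mathcal M$: $U_T(P)/\log T\to C(P)$, and the source almost surely receives only finitely many control messages.

*Proof:* (1) Suppose a plan made in epoch $j$ is flagged in epoch $k\ge j$. Then $\epsilon_j=\epsilon_k$. If epochs $j-1$ (when it exists), $j$ and $k$ were all typical, the references and test estimates would be within $\epsilon_k$ of $P$, and the quotas would be met. There would then be no flag. So one of these three epochs is not typical.

A plan is flagged in at most one epoch, and each epoch plays each of the three roles for at most one plan. The expected number of flagged epochs over the infinite horizon is therefore at most $3\sum_k\beta_k<\infty$.

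Take $\delta_k=2^{-s(k)}$, where $s\ge0$ is integer-valued, nondecreasing and unbounded. Let it grow so slowly that $s(k)\le\frac1{10}\log_2k$, and that $s(k)\le f(T)$ whenever $k\le k_T$. Then $\delta$ changes at most $f(T)$ times up to epoch $k_T$. By (12), the expected number of later epochs that start within $T$ packets is $O(1)$. Hence $O(f(T))$ plans are made in expectation.

(2) Take unit costs, $R=4$, $\mathcal N(1)=\{1,2,3\}$, $\mathcal N(2)=\{2,4\}$ and $\mathcal N(3)=\{3,4\}$. In the model $P^\theta$, both relays always hear the source. Nodes $2$ and $3$ reach the destination with probabilities $1/2$ and $\theta\in(0,1/2)$.

Here $D=3$ and $F=\{1,2\}$. The set $\Lambda$ is obtained by replacing $\theta$ with some $\theta'\in(1/2,1)$. The cut $\{2,3,4\}$ gives $n_1\ge n_2/2+\theta n_3$. Hence $\Gamma(n)\ge(1-2\theta)n_3$, with equality for the list $(4,3,1)$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, we obtain
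$$C(P^\theta)=\frac{1-2\theta}{\mathrm{kl}(\theta,1/2)}.$$

Suppose a policy has both properties. It is then uniformly good. Let $Y_T$ count the transmissions of node $3$. By (2),
$$U_T\ge(1-2\theta)\,\mathbb EY_T+\mathbb E[\text{number of dropped packets}].\tag{14}$$

Let $\ell_T$ be the log-likelihood ratio of $\theta$ against $\theta'$, and let $\eta\in(0,1/2)$. By (13),
$$\Pr\nolimits_\theta\big(\mathcal E_T,\ \ell_T\le(1-\eta)\log T\big)\le T^{1-\eta}\Pr\nolimits_{\theta'}(\mathcal E_T)\to0.$$
So $\ell_T>(1-\eta)\log T$ with probability tending to one. Now $\ell_T$ is the sum of the first $Y_T$ terms of a bounded i.i.d. sequence with mean $\mathrm{kl}(\theta,\theta')$. By the strong law, $Y_T\ge(1-2\eta)\log T/\mathrm{kl}(\theta,\theta')$ with probability tending to one.

Let $\eta\downarrow0$ and $\theta'\downarrow1/2$, and compare with (14). It follows that $Y_T/\log T\to1/\mathrm{kl}(\theta,1/2)$ in probability, and that $o(\log T)$ packets are dropped in expectation.

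Let $M_T$ count the packets that the source hands to node $3$. Each is delivered by that node or dropped. By the strong law again,
$$\frac{M_T}{\log T}\to\psi(\theta):=\frac{\theta}{\mathrm{kl}(\theta,1/2)}\quad\text{in probability}.$$
The function $\psi$ is strictly increasing.

Draw $\theta$ uniformly from $(0,1/2)$, independently of the seed $\omega$. Along a deterministic subsequence, the convergence is almost sure. The source always observes the same reception set and hears no other node's packets. Hence its decisions are determined by $\omega$ and by the record $\tau$ of the control messages it receives, including their positions in its history. Thus $\psi(\theta)=\Phi(\omega,\tau)$ almost surely, for some measurable $\Phi$.

The record $\tau$ is almost surely finite, so it has countably many possible values. For each fixed value $\tau_0$, the event $\psi(\theta)=\Phi(\omega,\tau_0)$ has probability zero. This is a contradiction. ■

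If the nodes do not share the packet index, the source can instead announce the start and end of each test along the tree. By (12), this adds $O(\sqrt{\log T})$ messages in expectation, none of them directed to the source.

## V. Conclusion

We have determined the asymptotically optimal regret of opportunistic routing on every fixed network, for correlated and for independent links, when packets are routed one at a time. It is bounded exactly when perfect links at the unused nodes would not improve routing, and it is $(C(P)+o(1))\log T$ otherwise. In the distributed setting of Section IV, one algorithm attains this with control traffic that grows arbitrarily slowly. Efficient planning and sharp lower-order terms are not addressed here.
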